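# Kernel Bayesian Filtering in High Dimension: The Accuracy Attainable with Polynomially Many Samples

Claude

*Autonomous unpublished manuscript*

**Abstract** Kernel Bayes' rule (KBR) learns a filter from examples of states and observations, and is intended for dimensions beyond the reach of density estimation. This article determines how accurate a learned filter can be when the training sequence has length polynomial in the dimension. The state follows an unknown contractive map, driven by noise that satisfies a Poincaré inequality. It is observed through an unknown $L$-Lipschitz map in standard Gaussian noise. No locality, sparsity, log-concavity or filter stability is assumed. For small $L$, the best error attainable by any estimator as the dimension grows is $\exp(-\Theta(1/L^2))$, and a fixed-lag KBR filter with Gaussian kernel attains this order uniformly in time. For $L$-Lipschitz perturbations of linear Gaussian models, where the observations need not be weak, the best error lies between $\exp(-C/L^2)$ and $\exp(-c/\sqrt L)$. The negative weights of KBR are indispensable for these results.

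## 1 Introduction

In many filtering problems the states and observations are high-dimensional, and the laws connecting them are known only through examples. Kernel Bayesian inference [9, 10] treats such problems by assigning signed weights to the training states. A main argument for this approach, supported in [9] by reference to experiments, is that it remains useful in dimensions where density estimation fails.

The convergence theorems in [9, 10, 16] do not test this argument. They concern one conditioning step in a fixed model, under range conditions whose dependence on the dimension is not specified. We ask instead what accuracy is possible in dimension $d$, at all times, from a training sequence of length $d^{O(1)}$.

We study two classes of nonlinear state-space models. In the class $\mathscr W_L$, the dynamics is any contraction and the observation map is any $L$-Lipschitz map. The class $\mathscr N_L$ consists of $L$-Lipschitz perturbations of stable linear Gaussian models. The constant $L$ is small but does not decrease with $d$, so the nonlinear terms can have size $L\sqrt d$. Let $e^*$ denote the limiting minimax error with polynomially many samples. Our main result, Corollary 4.3, is

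$$
e^{-C/L^2}\le e^*(\mathscr W_L)\le e^{-c/L^2},\qquad e^{-C/L^2}\le e^*(\mathscr N_L)\le e^{-c/\sqrt L}.
$$

KBR attains the upper bounds, and the lower bounds apply to every estimator. The curse of dimensionality is therefore present for every $L>0$, but its effect is smaller than every power of $L$. In contrast, probability weights on the training states can need exponentially many samples to improve on ignoring the observations.

Particle filters are known to collapse in high dimension [3]. Local particle filters avoid collapse for known, weakly interacting lattice models [13]. For the ensemble Kalman filter, [5] gives a first-order error bound when the perturbation of a linear model is uniformly small.

The closest work on approximation gives dimension-free polynomial approximation for strongly log-concave measures [11] and high-temperature spin systems [6]. See [4] for statistical consequences, and [12] for relations between functional inequalities and Bayesian estimation. The hypotheses of [6, 11] give control of conditioned measures, and the errors there vanish as the degree grows. We assume nothing about conditioned measures, and our lower bound shows that the error then need not vanish.

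Our proofs use three known devices: Hermite expansion in the observation noise [14], Poincaré inequalities applied to successive derivatives [1], and conjugation by exponential weights [7].

Section 2 introduces the notation. Section 3 treats one application of Bayes' rule, and Sect. 4 treats filtering. The longer proofs are in the appendix.

## 2 Representing Posterior Means with Polynomials

### 2.1 Preliminary: Poincaré Inequality and Hermite Expansion

We write $|\cdot|$ for the norm of a vector or a Hilbert space element, and for the root sum of squares of the entries of a tensor. For a random element, $\|\cdot\|=(E|\cdot|^2)^{1/2}$. The space of polynomials of degree at most $K$ is $\mathscr P_K$.

A random vector $U$ satisfies the *Poincaré inequality* $\mathrm{PI}(\lambda)$ if

$$
\|\varphi(U)\|^2\le |E\varphi(U)|^2+\lambda\|\nabla\varphi(U)\|^2 \tag{1}
$$

for every smooth $\varphi$ with $\varphi(U)\in L^2$. Summation extends this to Hilbert-valued $\varphi$. We use the following standard facts [2, Chap. 4].

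- A Gaussian vector with covariance at most $I$ satisfies $\mathrm{PI}(1)$.
- $\mathrm{PI}(\lambda)$ is preserved by independent products and by limits in law.
- An $L$-Lipschitz image of $U$ satisfies $\mathrm{PI}(L^2\lambda)$.
- Each central moment of a coordinate of $U$ is bounded in terms of $\lambda$ and its order.

The symmetric tensors $E\nabla^jp(U)$, $0\le j\le K$, can be prescribed arbitrarily and determine $p\in\mathscr P_K$, since the equations for the coefficients are triangular.

Let $Y=S+Z$ in $\mathbb R^D$, where $Z\sim N(0,I)$ is independent of the *signal* $S$. For $g(Y)\in L^2$, the function $\bar g(s)=Eg(s+Z)$ is smooth. Put $g_j=\nabla^j\bar g(S)$. Conditionally on $S$, expansion in the Hermite tensors $\mathrm{He}_j(Z)$ gives

$$
g(Y)=\sum_{j\ge0}\frac{\langle g_j,\mathrm{He}_j(Z)\rangle}{j!},\qquad E[g(Y)p(Y)]=\sum_{j\ge0}\frac{E\langle g_j,p_j\rangle}{j!} \tag{2}
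$$

for any $p(Y)\in L^2$. The map $p\mapsto\bar p$ is a bijection of $\mathscr P_K$. Differentiation in $Z$ shifts the coefficients in (2) by one place, so

$$
\|\nabla p(Y)\|\le\sqrt K\,\|p(Y)\|\qquad(p\in\mathscr P_K). \tag{3}
$$

### 2.2 The Approximation Error

Let $\varepsilon_K(S)$ be the least constant such that

$$
\inf_{p\in\mathscr P_K}\|E[f|Y]-p(Y)\|\le\varepsilon_K(S)\,\|f\|
$$

whenever $f\in L^2$ and $(f,S)$ is independent of $Z$. Expanding in an orthonormal basis gives the same inequality for Hilbert-valued $f$. It suffices to consider functions $f$ of $S$, and duality gives

$$
\varepsilon_K(S)=\sup\{\|g_0\|:\ \|g(Y)\|=1,\ E[g(Y)p(Y)]=0\text{ for all }p\in\mathscr P_K\}. \tag{4}
$$

**Lemma 2.1** *If $S_i\to S$ in every $L^q$, $q<\infty$, then $\varepsilon_K(S)\le\liminf_i\varepsilon_K(S_i)$.*

*Proof* Let $f$ be a bounded function of $S$. The squared infimum above is the least squares risk over $\mathscr P_K$ minus the Bayes risk. The former converges because the moments converge and the limiting Gram matrix of monomials is invertible. The latter converges because $(f,S_i+Z)\to(f,S+Z)$ in total variation. Bounded functions are dense in $L^2$. □

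## 3 Bayesian Inference with Kernel Means in High Dimension

### 3.1 Conditional Kernel Mean

Let $X$ be a hidden variable with $(X,S)$ independent of $Z$, and let $\Phi(x)=k_{\mathscr X}(\cdot,x)$ be a feature map with $|\Phi|\le1$. The conditional kernel mean $m(Y)=E[\Phi(X)|Y]$ lies within $\varepsilon_K(S)$ of a polynomial of degree $K$. The next two theorems bound this distance independently of the dimension.

**Theorem 3.1** *If $S$ satisfies $\mathrm{PI}(L^2)$, $K\ge1$ and $20KL^2\le1$, then*

$$
\varepsilon_K(S)\le(4L)^K\sqrt{K!}\le(4/5)^{K/2}.
$$

**Theorem 3.2** *Let $S=HG+h(G,\zeta)$, where $G$ is standard Gaussian, $\zeta$ is independent of $G$ and satisfies $\mathrm{PI}(1)$, and $h$ is $L$-Lipschitz. Let $\|H\|_{\rm op}\le B$ with $B\ge1$. If $K\ge1$ and $20KL\le1$, then*

$$
\varepsilon_K(S)\le800B^2\exp\big(-\sqrt K/(2400B^2)\big).
$$

Both proofs are in the appendix. These statements replace the range condition in [9, Theorem 1.3.2]. Their assumptions concern only how the signal is generated, and allow multimodal posteriors.

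### 3.2 Kernel Bayes' Rule

Let $k(y,y')=\exp(-|y-y'|^2/2\sigma^2)$, and define

$$
C_{XY}=E[\Phi(X)\otimes k(\cdot,Y)],\qquad C_{YY}=E[k(\cdot,Y)\otimes k(\cdot,Y)].
$$

Replacing expectations by sums over a weighted sample $(\widehat\mu_i,X_i,Y_i)_{i\le n}$ gives $\widehat C_{XY}$ and $\widehat C_{YY}$. The weights may be signed, as they are when supplied by the kernel product rule. The KBR estimator [10] is

$$
\widehat m(y)=\widehat C_{XY}(\widehat C_{YY}^2+\delta I)^{-1}\widehat C_{YY}k(\cdot,y)=\sum_iw_i\Phi(X_i). \tag{5}
$$

Here $w=\Lambda\Gamma((\Lambda\Gamma)^2+\delta I)^{-1}\Lambda\mathbf k(y)$, with $\Lambda=\mathrm{diag}(\widehat\mu)$, $\Gamma=(k(Y_i,Y_j))_{ij}$ and $\mathbf k(y)=(k(Y_i,y))_i$.

**Theorem 3.3** *Suppose that $Y=S+Z$ satisfies $\mathrm{PI}(\lambda)$, that $\sigma^2\ge D$, and that $0<\delta\le1$. Let the weighted sample be independent of $Y$, and let both covariance estimates have root mean square error at most $\eta$ in operator norm. Then*

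$$
\|\widehat m(Y)-m(Y)\|\le\varepsilon_K(S)+C\big(\sigma^{-1/2}+\delta^{1/4}\sigma^K\big)+2\eta/\delta,
$$

*where $C$ depends only on $K$ and $\lambda$.*

The proof is in the appendix. For fixed $K$ and $\sigma^2=D$, it suffices to estimate the covariance operators with inverse polynomial accuracy.

### 3.3 The Role of Negative Weights

The following elementary bound is in the spirit of [3]. Let $X\sim N(0,I_d)$, $Y=aX+Z$ with $a>0$, and $\Phi(x)=d^{-1/2}(\sin x_j)_{j\le d}$. The prior mean of $\Phi$ is zero. Ignoring $Y$ therefore gives the error $\|m(Y)\|$, a positive number independent of $d$.

**Proposition 3.4** *Let $X_1,\dots,X_n$ be standard Gaussian and independent of $Y$. Any random weights with $\sum_i|w_i|\le M$ satisfy*

$$
\Big\|\sum_iw_i\Phi(X_i)-m(Y)\Big\|^2\ge\|m(Y)\|^2-2M\sqrt{2\log(2n)/d}.
$$

*Proof* Given $Y$, each $\langle\Phi(X_i),m(Y)\rangle$ is a sum of $d$ independent centered terms bounded by $1/d$. By Hoeffding's lemma, the expected maximum of their absolute values is at most $\sqrt{2\log(2n)/d}$. Expand the square. □

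The case $M=1$ covers Nadaraya–Watson weights, nearest neighbors, and importance sampling from the prior with the exact likelihood.

## 4 Kernel Bayesian Inference for High-Dimensional State-Space Models

Let $X_t,Y_t\in\mathbb R^d$. Let $(\xi_t)$, $(Z_t)$ and $(\zeta_t)$ be independent i.i.d. sequences. The first two are standard Gaussian. The vector $\zeta_t$ has any finite dimension and any law satisfying $\mathrm{PI}(1)$. Fix $B\ge1$ and let $0<L\le1/4$. Constants below may depend on $B$.

The *weak observation class* $\mathscr W_L$ consists of the models

$$
X_t=F(X_{t-1},\zeta_t),\qquad Y_t=h(X_t)+Z_t,
$$

where $|F(x,z)-F(x',z')|\le\frac12|x-x'|+|z-z'|$ and $h$ is $L$-Lipschitz.

The *near-linear class* $\mathscr N_L$ consists of the models

$$
X_t=AX_{t-1}+\xi_t+F(X_{t-1},\zeta_t),\qquad Y_t=HX_t+h(X_t)+Z_t,
$$

where $\|A\|_{\rm op}\le\frac12$, $\|H\|_{\rm op}\le B$, $|F(x,z)-F(x',z')|\le L(|x-x'|+|z-z'|)$, and $h$ is $L$-Lipschitz.

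By contraction, each model has a unique stationary law, which we use throughout. The maps, the matrices and the law of $\zeta_t$ are unknown. The training data are $n+d$ consecutive pairs of states and observations. For an independent test sequence, the target is

$$
m_t=E[\Phi(X_t)\mid Y_1,\dots,Y_t].
$$

Call $\Phi$ *admissible* if it is 1-Lipschitz and $|\Phi|\le1$. Examples are real functions with these properties, and Gaussian feature maps with bandwidth at least one on any set of coordinates.

### 4.1 Fixed-Lag KBR Filter

Let $V_t$ be the vector of the last $\min(t,d)$ test observations. From the training sequence, form $n$ consecutive windows of the same length, each paired with its final state. Define $\widehat m_t$ by applying (5) to these pairs at $V_t$, with

$$
\widehat\mu_i=1/n,\qquad\sigma=d,\qquad\delta=n^{-1/4}.
$$

The resulting weights do not depend on $\Phi$.

**Theorem 4.1** *Let $K\ge1$ and let $\Phi$ be admissible. Consider either of the following cases.*

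*(a) The model is in $\mathscr W_L$ and $80KL^2\le1$. Put $\varepsilon=(8L)^K\sqrt{K!}$.*

*(b) The model is in $\mathscr N_L$ and $340BKL\le1$. Put $\varepsilon=Ce^{-c\sqrt K}$, with $c,C>0$ depending only on $B$.*

*If $n\ge d^{20K}$, then*

$$
\sup_{t\ge1}\|\widehat m_t-m_t\|\le2\varepsilon+C_Kd^{-1/4},
$$

*where $C_K$ depends only on $K$ and $B$.*

The norm averages over the training and test data. The comparison is with the exact filter based on the entire past. The proof in the appendix derives the necessary forgetting from polynomial approximation.

### 4.2 A Limit for All Estimators

In Theorem 4.1 the degree $K$ cannot grow indefinitely, so a small error remains. No method can remove it with polynomially many samples.

**Theorem 4.2** *Let $\Phi$ be the feature map of the kernel $\exp(-(x_1-x_1')^2/2)$ on the first state coordinate. There are absolute constants $c,C>0$ with the following property. If $d\ge d_0(L)$ and $n\le d^{\,cL^2\log d}$, then for every $t\ge1$ and every estimator $\widehat m_t$, each of $\mathscr W_L$ and $\mathscr N_L$ contains a model with*

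$$
\|\widehat m_t-m_t\|\ge e^{-C/L^2}.
$$

The proof is in the appendix. For a class $\mathscr M$, define

$$
e^*(\mathscr M)=\inf_{b\in\mathbb N}\ \limsup_{d\to\infty}\ \sup_{\Phi\text{ admissible}}\ \inf_{\widehat m}\ \sup_{\mathscr M}\ \sup_{t\ge1}\|\widehat m_t-m_t\|,
$$

where the estimators use $n=d^b$. Taking the largest permitted $K$ in Theorem 4.1 and applying Theorem 4.2 gives the main result.

**Corollary 4.3** *There are $c,C,L_0>0$ such that, for $0<L\le L_0$,*

$$
e^{-C/L^2}\le e^*(\mathscr W_L)\le e^{-c/L^2},\qquad e^{-C/L^2}\le e^*(\mathscr N_L)\le e^{-c/\sqrt L}.
$$

*The fixed-lag KBR filter attains both upper bounds.*

### 4.3 Discussions

Training requires one $n\times n$ matrix inversion, so the computation is also polynomial in $d$. The model of Proposition 3.4, repeated independently in time, belongs to $\mathscr W_L$ for $a=L$ and to $\mathscr N_L$ for $a=1$. Hence probability weights on the training states cannot attain the upper bounds.

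The results have several limits. They concern a fixed-lag filter, and prove nothing about the one-step recursion in [9, Table 1.2]. The exponents for $\mathscr N_L$ do not match. The constants are not optimized and do not suggest practical sample sizes. Finally, the lower bound uses process noise with exponential tails. The upper bounds include Gaussian process noise, but we do not know whether a positive error remains in that subclass.

## 5 Conclusions

Kernel Bayes' rule learns accurate nonlinear filters from polynomially many samples, uniformly in time, when the observations are weak or the model is close to linear. It needs no spatial structure or regularity assumption on the posterior, and it relies on negative weights. For weak observations, its remaining error has the same exponential order as that of the best possible estimator.

## Appendix: Proofs

### A.1 Proof of Theorem 3.1

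Take $g$ as in (4) and put $a_j=\|g_j\|$. By (2), $a_j\le\sqrt{j!}$.

Fix $j<K$ and a symmetric tensor $T$ of order $j$ with $|T|=1$. Choose $q\in\mathscr P_j$ with $\nabla^jq=T$ and $E\nabla^iq(S)=0$ for $i<j$. Repeated use of (1) gives $\|\nabla^iq(S)\|\le L^{j-i}$. Write $q=\bar p$ with $p\in\mathscr P_j$. Orthogonality and (2) give

$$
\frac{\langle Eg_j,T\rangle}{j!}=-\sum_{i<j}\frac{E\langle g_i,\nabla^iq(S)\rangle}{i!}.
$$

Since $j!/i!\le K^{j-i}$, we obtain $|Eg_j|\le\sum_{i<j}(KL)^{j-i}a_i$. Applying (1) to $\nabla^j\bar g$ now yields

$$
a_j\le\sum_{i<j}(KL)^{j-i}a_i+La_{j+1}\qquad(j<K).
$$

Put $b_j=(4L)^ja_j$ and $M=\max_{j\le K}b_j$. For $j<K$,

$$
b_j\le M\sum_{r\ge1}(4KL^2)^r+\frac M4\le\frac M2.
$$

Thus $M=b_K$, and $a_0\le b_K\le(4L)^K\sqrt{K!}$. The last inequality of the theorem follows from $K!\le K^K$. □

### A.2 Proof of Theorem 3.2

By mollification and Lemma 2.1, we may assume that $h$ is smooth. We compare functions of $Y$ with polynomials in the Gaussian vector $W=HG+Z$, after reweighting their Hermite coefficients.

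*Step 1: two basic estimates.* In $L^2(G,\zeta,Z)$, let $R$ be the projection onto Hermite degree at most $K$ in $(G,Z)$, with $\zeta$ as a parameter. It commutes with $E[\,\cdot\,|W]$. Their product $\Pi$ is the projection onto $\{q(W):q\in\mathscr P_K\}$.

Given $W$, the pair $(G,\zeta)$ satisfies $\mathrm{PI}(1)$ and $Z=W-HG$. With $\mathscr D=(\nabla_G-H^T\nabla_Z,\nabla_\zeta)$, it follows that

$$
\|\chi-\Pi\chi\|\le\|\mathscr D\chi\|+\|\chi-R\chi\|. \tag{6}
$$

For positive numbers $w_j$, put $g^w=\sum_jw_j\langle g_j,\mathrm{He}_j(Z)\rangle/j!$. By the chain rule, the $j$th coefficient of $\mathscr Dg^w$ is

$$
\big((w_j-w_{j+1})(H,0)+w_j\nabla h\big)^Tg_{j+1},
$$

where the matrix acts on one tensor index. Therefore

$$
\|\mathscr Dg^w\|^2\le\sum_{j\ge1}j\big(B|w_j-w_{j-1}|+Lw_{j-1}\big)^2\frac{\|g_j\|^2}{j!}. \tag{7}
$$

Set $\kappa=1/(40B)$ and $\omega_j=e^{-\kappa\sqrt j}$. We use the weights $\omega$ for general functions and $1/\omega$ for polynomials. In both cases the series and its gradient converge in $L^2$, which justifies (6) and (7).

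*Step 2: general functions.* Let $\|g(Y)\|=1$ and $\chi=g^\omega$. We have $\sqrt j(\omega_{j-1}-\omega_j)\le2\kappa\omega_j$ and $\omega_{j-1}\le2\omega_j$. Hence (7) gives

$$
\|\mathscr D\chi\|\le2\kappa B\|\chi\|+2L\|\nabla_Z\chi\|.
$$

Hermite expansion in $(G,Z)$ gives

$$
\|\chi-R\chi\|\le K^{-1/2}\|\nabla_{G,Z}\chi\|\le K^{-1/2}\big(\|\mathscr D\chi\|+2B\|\nabla_Z\chi\|\big).
$$

Since $4L\le K^{-1/2}$, inequality (6) implies

$$
\|\chi-\Pi\chi\|\le\tfrac1{10}\|\chi\|+3BK^{-1/2}\|\nabla_Z\chi\|.
$$

Split the series for $\nabla_Z\chi$ at $\sqrt j=s:=\sqrt K/(30B)$. As $xe^{-\kappa x}\le(2/\kappa)e^{-\kappa x/2}$, we get $\|\nabla_Z\chi\|\le s\|\chi\|+(2/\kappa)e^{-\kappa s/2}$. Consequently

$$
\|\chi-\Pi\chi\|\le\tfrac15\|\chi\|+240B^2e^{-\sqrt K/(2400B^2)}. \tag{8}
$$

*Step 3: polynomials.* We claim that for every $p\in\mathscr P_K$, the function $\psi=p^{1/\omega}$ satisfies

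$$
\|\psi-\Pi\psi\|\le\tfrac12\|\psi\|. \tag{9}
$$

By (7), $\|\mathscr D\psi\|\le(\kappa B+L\sqrt K)\|\psi\|\le\frac3{40}\|\psi\|$. It remains to bound $\|\psi-R\psi\|$.

Let $R_r$ project onto Hermite degree at most $r$ in $G$ alone. For $r\ge1$,

$$
\|R_{r-1}\nabla_Gu\|\le\sqrt r\,\|R_ru\|,\qquad
\sqrt r\,\|(I-R_r)u\|\le\|(I-R_{r-1})\nabla_Gu\|. \tag{10}
$$

For $j,l\ge0$ with $r:=K-j-l\ge0$, define

$$
u_{jl}=\big((H^T\nabla)^l\nabla^j\bar p\big)(S),\qquad
\gamma_{jl}=\frac1{\omega_j}\sqrt{\frac{r!}{j!\,(K-j)!}},
$$

$$
\nu_{jl}=\gamma_{jl}\|u_{jl}\|,\qquad
\alpha_{jl}=\gamma_{jl}\|R_ru_{jl}\|,\qquad
\beta_{jl}=\gamma_{jl}\|(I-R_r)u_{jl}\|.
$$

Then $\|\psi\|^2=\sum_j\nu_{j0}^2$ and $\|\psi-R\psi\|^2=\sum_j\beta_{j0}^2$. When $r=0$, the tensor $u_{jl}$ is constant and $\beta_{jl}=0$.

For $r\ge1$, the chain rule gives $\|\nabla_Gu_{jl}-u_{j,l+1}\|\le L\|u_{j+1,l}\|$. Moreover,

$$
\gamma_{j,l+1}=\frac{\gamma_{jl}}{\sqrt r},\qquad
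\frac{\gamma_{j,l+1}}{\gamma_{j+1,l}}\le\sqrt{\frac{j+1}{K-j}}\le\sqrt{\frac K{l+1}}.
$$

With $\eta_{jl}=L\sqrt{K/(l+1)}\,\nu_{j+1,l}$, the inequalities (10) thus give

$$
\alpha_{j,l+1}\le\alpha_{jl}+\eta_{jl},\qquad\beta_{jl}\le\beta_{j,l+1}+\eta_{jl}.
$$

Put $\tau_j=\sum_{l<K-j}\eta_{jl}$. Summing the first inequality from $l=0$ and the second from $l=K-j$ gives

$$
\nu_{jl}\le\alpha_{jl}+\beta_{jl}\le\nu_{j0}+\tau_j,\qquad\beta_{j0}\le\tau_j.
$$

Let $M=\max_l(\sum_j\nu_{jl}^2)^{1/2}$. By Minkowski's inequality,

$$
\Big(\sum_j\tau_j^2\Big)^{1/2}\le LM\sum_{l<K}\sqrt{\frac K{l+1}}\le2LKM\le\frac M{10}.
$$

Hence $M\le\|\psi\|+M/10$, and $\|\psi-R\psi\|\le M/10\le\|\psi\|/9$. Together with (6), this proves (9).

*Step 4: orthogonality.* Take $g$ as in (4), and put $\chi=g^\omega$ and $v=\Pi\chi$. By (9), the linear map $p\mapsto\Pi p^{1/\omega}$ is injective. Its domain $\mathscr P_K$ and the range of $\Pi$ have the same finite dimension. We may therefore choose $p$ so that $\psi=p^{1/\omega}$ satisfies $\Pi\psi=v$.

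The weights cancel in the inner product, so

$$
0=E[g(Y)p(Y)]=E[\chi\psi]=\|v\|^2+E[(\chi-v)(\psi-v)].
$$

By (9), $\|\psi-v\|\le\|v\|$. Thus $\|v\|\le\|\chi-v\|$, and $\|\chi\|\le2\|\chi-v\|$. Now (8) gives $\|\chi\|\le800B^2e^{-\sqrt K/(2400B^2)}$. Finally, $\|g_0\|\le\|\chi\|$ because $\omega_0=1$. □

### A.3 Proof of Theorem 3.3

The kernel is translation inv, so assume $EY=0$. Let $p$ be the projection of $m$ onto Hilbert-valued polynomials of degree at most $K$. Then $\|p\|\le1$ and $\|m-p\|\le\varepsilon_K(S)$.

Applying (1) to $|p|^2$ and using Cauchy–Schwarz gives

$$
\|p\|_{L^4}^2\le\|p\|^2+4\lambda\|\nabla p\|_{L^4}^2.
$$

Induction on the degree and (3) yield $\|p\|_{L^4}\le C$.

Define

$$
u(y)=\frac{|y|^2-E|Y|^2}{2\sigma^2},\qquad\tilde p=pe^{-u}.
$$

By (1), $E|Y|^2\le\lambda D$. It follows that $u\ge-\lambda/2$ and, by (1) again, $\|u\|\le\lambda/\sigma$. Since $|e^{-u}-1|\le e^{\lambda/2}\min(1,|u|)$, Hölder's inequality gives $\|p-\tilde p\|\le C\sigma^{-1/2}$.

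The standard orthonormal basis of the Gaussian reproducing kernel Hilbert space $\mathscr H$ [15, Sect. 4.4] gives

$$
\|\tilde p\|_{\mathscr H}^2\le e^\lambda\sum_{j\le K}\frac{\sigma^{2j}|\nabla^jp(0)|^2}{j!}.
$$

Expand $\nabla^jp(0)$ in a Taylor series around $Y$ and take expectations. By (3) and $E|Y|^{2i}\le CD^i$, we get $|\nabla^jp(0)|\le C\sigma^{K-j}$. Hence $\|\tilde p\|_{\mathscr H}\le C\sigma^K$.

Let $m_\delta$ be (5) with the true covariance operators, and let $T$ be the integral operator of $k$ on $L^2(P_Y)$. Then $m-m_\delta=\delta(T^2+\delta I)^{-1}m$. Since $\delta\sqrt x/(x^2+\delta)\le\delta^{1/4}$ for $x\ge0$,

$$
\|m-m_\delta\|\le\|m-\tilde p\|+\delta^{1/4}\|\tilde p\|_{\mathscr H}.
$$

Finally, $\phi(x)=x/(x^2+\delta)$ is the real part of $(x+i\sqrt\delta)^{-1}$. For self-adjoint operators $A_1,A_2$, the resolvent identity gives

$$
\|\phi(A_1)\|_{\rm op}\le\delta^{-1/2},\qquad
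\|\phi(A_1)-\phi(A_2)\|_{\rm op}\le\delta^{-1}\|A_1-A_2\|_{\rm op}.
$$

Thus $\|\widehat m-m_\delta\|\le2\eta/\delta$. □

### A.4 Proof of Theorem 4.1

*Step 1: the signal.* Let $S$ collect the noiseless observations on any finite time interval. First start the state at zero at an earlier time $-T$. Write $\Delta$ for the difference between two complete state-noise sequences, and $\Delta X$ for the difference between the resulting paths. Both are measured in the Euclidean norm over all times.

In case (a), $|\Delta X|\le\frac12|\Delta X|+|\Delta|$. Thus $S$ satisfies $\mathrm{PI}(4L^2)$.

In case (b), the same argument gives $|\Delta X|\le5|\Delta|$. Decompose $X=X^0+X^1$, where $X^0$ solves the linear equation driven by $\xi$. The map $\xi\mapsto X^0$ has norm at most 2, and

$$
|\Delta X^1|\le2L(|\Delta X|+|\Delta|)\le12L|\Delta|.
$$

So $S$ has the form in Theorem 3.2, with $(2B,17BL)$ in place of $(B,L)$.

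Let $T\to\infty$. The states converge to the stationary ones in every $L^q$. Theorems 3.1 and 3.2 and Lemma 2.1 give $\varepsilon_K(S)\le\varepsilon$, whatever the length of the interval. All finite state and observation paths also satisfy $\mathrm{PI}(\lambda)$ with $\lambda=\lambda(B)$.

We will use the following *restart coupling*. Replace $X_s$ by an independent copy $\tilde X_s$, and use the same noises after time $s$. The resulting process is independent of the original process up to time $s$, and

$$
\|X_{s+j}-\tilde X_{s+j}\|\le C\sqrt d\,(3/4)^j. \tag{11}
$$

*Step 2: forgetting.* We show that

$$
\|m_t-E[\Phi(X_t)|V_t]\|\le\varepsilon+C_Kd^{-1/4}. \tag{12}
$$

Only $t>d$ needs proof. Let $Y=(Y_1,\dots,Y_t)$, and let $p(Y)$ be the projection of $m_t$ onto degree $K$. Then $\|m_t-p\|\le\varepsilon$, and $\|\nabla p\|^2\le K$ by (3).

The last $d$ times contain $J=\lfloor\sqrt d\rfloor$ disjoint blocks of $J$ consecutive times. For one of them, say $b$, the gradient in the corresponding observations satisfies $\|\nabla_bp\|^2\le K/J$.

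Let $Y_{-b}$ denote the observations outside $b$. Choose a polynomial $q(Y_{-b})$ of degree at most $K$ whose expected derivatives in those variables, including order zero, equal those of $p$. An entry of $E\nabla^j(p-q)$ vanishes unless one of its indices belongs to $b$. In that case it equals the corresponding entry of $E\nabla^jp$. Iterating (1) and using (3),

$$
\|p-q\|^2\le\sum_{j=0}^K\lambda^j|E\nabla^j(p-q)|^2
\le\sum_{j=1}^K\lambda^jjK^{j-1}\|\nabla_bp\|^2\le\frac{C_K}J.
$$

Write $\rho(O)$ for the squared Bayes error in estimating $\Phi(X_t)$ from observations $O$. We have shown that

$$
\rho(Y_{-b})-\rho(Y)\le\|m_t-q\|^2\le(\varepsilon+C_Kd^{-1/4})^2.
$$

Split $Y_{-b}$ into the parts $Y^-$ before $b$ and $Y^+$ after $b$, and restart at the time just before $b$. By (11), replacing $\Phi(X_t)$ with $\Phi(\tilde X_t)$ changes the squared Bayes error by at most $C\sqrt d(3/4)^J$.

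Given both state paths, $Y^+$ and $\tilde Y^+$ are Gaussian with identity covariance. The expected distance between their means is at most $C\sqrt d(3/4)^J$. The same bound therefore holds for the total variation distance between

$$
(\Phi(\tilde X_t),Y^+,Y^-)\quad\text{and}\quad(\Phi(\tilde X_t),\tilde Y^+,Y^-).
$$

In the second triple, $Y^-$ is independent of the first two entries, which have the law of $(\Phi(X_t),Y^+)$. Since $V_t$ contains $Y^+$,

$$
\rho(V_t)\le\rho(Y^+)\le\rho(Y_{-b})+C\sqrt d(3/4)^J.
$$

The square of the left side of (12) equals $\rho(V_t)-\rho(Y)$, so (12) follows.

*Step 3: estimation.* Each empirical covariance operator averages $n$ stationary terms. In Hilbert–Schmidt norm, these are bounded Lipschitz functions of a window and its final state. By (11), the expected inner product of two centered terms at lag $d+j$ is at most $C\sqrt d(3/4)^j$ in absolute value. We may therefore take $\eta^2=Cd/n$.

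Apply Theorem 3.3 to $(X_t,V_t)$, with $D\le d^2=\sigma^2$. This gives

$$
\|\widehat m_t-E[\Phi(X_t)|V_t]\|\le\varepsilon+C_K\big(d^{-1/2}+n^{-1/16}d^K+\sqrt d\,n^{-1/4}\big).
$$

For $n\ge d^{20K}$, each term in parentheses is at most $d^{-1/4}$. Adding (12) completes the proof. □

### A.5 Proof of Theorem 4.2

We make the state depend on an arbitrary sign attached to the direction of the largest noise block. The observer can identify this direction with probability bounded below independently of $d$, but it has almost never appeared in training. Throughout, $L$ is fixed and $d\to\infty$.

*Step 1: the models.* Put

$$
a=L/10,\qquad J=\lfloor\sqrt{d-1}\rfloor,\qquad N=\big\lfloor\exp\big(a^2(\log J)^2/32\big)\big\rfloor.
$$

For large $d$, there are unit vectors $u_1,\dots,u_N\in\mathbb R^J$ with pairwise inner products at most $1/2$. Indeed, normalized random sign vectors fail to have this property with probability at most $N^2e^{-J/8}$.

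Let $z=(r_1u_{\ell_1},\dots,r_Ju_{\ell_J})$, where the $r_i$ are standard exponential, the labels $\ell_i$ are uniform on $\{1,\dots,N\}$, and all are independent. If $\varphi(0)=0$, integration by parts gives

$$
\int_0^\infty\varphi^2e^{-r}dr\le4\int_0^\infty(\varphi')^2e^{-r}dr.
$$

Applying this along each ray, after subtracting the common value at the origin, shows that each block satisfies $\mathrm{PI}(4)$. Hence $\zeta=z/2$ satisfies $\mathrm{PI}(1)$.

Let $s(r)=\min\{1,(r-\log J)_+\}$. For $\theta\in\{\pm1\}^N$, define

$$
\Theta(z)=\max_{i:\,\theta_{\ell_i}=1}s(r_i)-\max_{i:\,\theta_{\ell_i}=-1}s(r_i),
$$

with empty maxima equal to zero. For $\ell\ne\ell'$ we have $|ru_\ell-r'u_{\ell'}|\ge(r+r')/2$. Thus $\Theta$ is 4-Lipschitz on the support of $z$, and extends to $\mathbb R^{J^2}$ with the same constant. The vector

$$
x(z)=(\Theta(z),z,0,\dots,0)/10\in\mathbb R^d
$$

is then a 1-Lipschitz function of $\zeta$.

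Let $z_t$ be independent copies of $z$, and let $P=\mathrm{diag}(0,1,\dots,1)$. Consider the models

$$
\begin{aligned}
X_t&=x(z_t),&Y_t&=LPX_t+Z_t&&\text{in }\mathscr W_L,\\
X_t&=\xi_t+Lx(z_t),&Y_t&=PX_t+Z_t&&\text{in }\mathscr N_L.
\end{aligned}
$$

In both, the observations do not involve $\theta$. The $i$th block of $Y_t$ is $y_i=ar_iu_{\ell_i}+e_i$, with independent $e_i\sim N(0,vI)$ and $v\in\{1,2\}$.

*Step 2: identifying the direction.* Let $(\hat\imath,\hat\ell)$ maximize $\langle y_i,u_\ell\rangle$. Let $\mathscr E$ be the event that $r_{\hat\imath}\ge\log J+1$, all other radii are at most $\log J$, and $\hat\ell=\ell_{\hat\imath}$. We claim that, for large $d$,

$$
\Pr(\mathscr E)\ge e^{-1/a^2}/40. \tag{13}
$$

Put $\tau=a\log J+1/a$ and $e_i'=\langle e_i,u_{\ell_i}\rangle$. Since $\Pr(r_i>x)\le e^{-x}$ for all real $x$,

$$
\Pr(ar_i+e_i'>\tau)\le e^{-\tau/a}e^{v/(2a^2)}\le1/J.
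$$

Define $\mathscr E_i$ by the conditions

$$
\log J+1\le r_i\le\log J+2,\qquad e_i'\ge1/a,
$$

$$
r_j\le\log J\quad\text{and}\quad ar_j+e_j'\le\tau\qquad\text{for all }j\ne i.
$$

These events are disjoint. As $\Pr(e_i'\ge1/a)\ge e^{-1/a^2}$, their total probability is at least

$$
(e^{-1}-e^{-2})(1-2/J)^{J-1}e^{-1/a^2}.
$$

The factor preceding $e^{-1/a^2}$ tends to $e^{-3}-e^{-4}>1/40$.

Except with probability $JN\exp(-a^2(\log J)^2/16)\le J/N=o(1)$, every $\langle e_j,u_\ell\rangle$ is at most $(a/2)\log J$. On $\mathscr E_i$, every score with $\ell\ne\ell_j$ is then at most $a\log J+a<\tau$. So $(i,\ell_i)$ is the only pair whose score exceeds $\tau$. This proves (13).

*Step 3: the unseen sign.* Draw $\theta$ uniformly. The function $f(x)=x_1e^{-x_1^2/2}$ has norm one in the reproducing kernel Hilbert space of $\Phi$. Let $\hat f$ be $\langle\widehat m_t,f\rangle$ clipped to $[-1,1]$. Since $\theta_{\hat\ell}$ is a function of $\theta$ and $Y_t$, the root mean square error, with the mean taken also over $\theta$, is at least

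$$
E[f(X_t)\theta_{\hat\ell}]-E[\hat f\,\theta_{\hat\ell}]. \tag{14}
$$

Given $\theta$, $z_t$ and the observations, $f(X_t)$ has mean $f_*(\Theta(z_t))$. In the two models, respectively,

$$
f_*(u)=(u/10)e^{-u^2/200},\qquad f_*(u)=2^{-3/2}au\,e^{-a^2u^2/4}.
$$

Both functions are odd and increasing on $[-1,1]$, and satisfy $f_*(1)\ge a/4$.

The function $\Theta$ is nondecreasing in each sign. The average of $f_*(\Theta)\theta_{\hat\ell}$ over $\theta$ is therefore nonnegative for all $z_t$ and $Y_t$. On $\mathscr E$ it equals $f_*(1)$. By (13), the first term of (14) is at least $ae^{-1/a^2}/160$.

The training data involve the signs of at most $(n+d)J$ labels. These labels are uniform and independent of $\hat\ell$. If $\hat\ell$ is not among them, then $\theta_{\hat\ell}$ is conditionally a fair sign independent of $\hat f$. Hence

$$
|E[\hat f\,\theta_{\hat\ell}]|\le(n+d)J/N.
$$

Since $\log N\sim L^2(\log d)^2/12800$, this tends to zero when $n\le d^{\,cL^2\log d}$ with $c=1/20000$. For large $d$, (14) is thus at least $ae^{-1/a^2}/320\ge e^{-C/L^2}$. Some $\theta$ has at least this error. □
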